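# FINDING SMALL MODELS OF DYNAMIC PROGRAMS BY SWEEPS: A SQUARE-ROOT LAW FOR MEMORY

Claude

*Autonomous unpublished manuscript*

The problem considered is to find the optimal return function of a monotone contraction operator model with $n$ states, given that it is on or near a list of $M$ functions. An algorithm may sweep repeatedly through all the states in one fixed order, with unlimited computation but limited memory. It is shown that $O(\log^2M)$ sweeps, retaining the data of $O(\sqrt n\log M)$ states, suffice for every discount factor $c$. The exponent $1/2$ is best possible for zero-sum games with $c\ge 1/2$. For each $\epsilon>0$ there are games, with list and action sets of size polynomial in $n$, on which the number of sweeps times the memory must exceed $n^{1/2-\epsilon}$. Their value functions can be taken to be three-valued or, if $c>1/2$, exactly linear in $O(\log n)$ known features. In contrast, for bounded returns and fixed accuracy and discount factor, sweeps and memory polynomial in $\log M$ and $\log n$ suffice for Markov decision processes and for all models with $c<1/2$.

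## 1. Introduction and summary

A large dynamic program can be replaced by a small one if its optimal return function $f$ is nearly constant on the subsets of a coarse partition. Whitt (1978) proved that such a partition always exists in the monotone contraction operator model of Denardo (1967). He gave error bounds that can be evaluated from the solution of the small model, and he extended them to zero-sum stochastic games. However, his partition is built from $f$. In a remark after his Theorem 5.1 he proposed building each partition from the previous approximate solution instead.

The same circularity arises with basis functions or neural networks. If $f$ has a short description, can it be found using memory comparable to that description? We answer this question for algorithms that sweep through the model in a fixed order. For one player the answer is yes. For two players the memory requirement falls from $n$ to about $\sqrt n$, and with few sweeps it can fall no further.

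The model and the algorithms are defined in §2. In §3 we show that if one of $M$ given functions is within $\eta$ of $f$, then one within $9(1-c)^{-1}\eta$ can be found in $O(\log^2M)$ sweeps by retaining $O(\sqrt n\log M)$ states. In §4 we show that far less is needed if $c<1/2$ or if there is only one player. In §5 we prove a general theorem on the information that sweeps can gather. It is applied in §6 to obtain the main result: for games with $c\ge1/2$ and $M$ polynomial in $n$, an algorithm with $p$ sweeps and memory $s$ may need $ps>n^{1/2-\epsilon}$. This is so although three aggregate states represent $f$ exactly and one sweep verifies the answer. For $c>1/2$ the same bound holds with $f$ linear in $d=O(\log n)$ features, so that $ps$ is exponential in $d$. Extensions, including an exact threshold for the depth of lookahead, appear in §7.

Adaptive aggregation methods such as those of Bertsekas and Castañon (1989) and Chen et al. (2021) keep a value for every state. Tsitsiklis and Van Roy (1996) showed that fitted value iteration can diverge even when $f$ is representable. For one player, approximate linear programming avoids this difficulty; see Schweitzer and Seidmann (1985) and de Farias and Van Roy (2003). Guarantees for games and robust models, such as those of Pérolat et al. (2015) and Tamar, Mannor and Xu (2014), depend on approximating every iterate or on a projected operator being a contraction. Our lower bound shows that some assumption beyond representability is needed by every method based on sweeps. The exponential lower bounds of Weisz, Amortila and Szepesvári (2021) and Kane et al. (2023) concern queries and time for planners that cannot inspect all the states, and they hold already for one player. Here every state may be inspected many times, and the obstruction comes from the second player. Sources of techniques are given where they are used.

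## 2. Monotone contraction operators and sweeps

Let $S$ be a set of $n\ge2$ states and let $V=\mathbb R^S$ with the supremum norm. A model is an operator $F$ on $V$, written $(Fv)(x)=F_x(v)$, with two properties:

(M) *Monotonicity.* If $u\le v$, then $Fu\le Fv$.

(C) *Contraction.* For some $c<1$, $\|Fu-Fv\|\le c\|u-v\|$ for all $u,v\in V$.

The *optimal return function* $f$ is the unique fixed point of $F$. Denardo's maximization operator has these properties, as does the operator of any discounted zero-sum stochastic game. In a Markov decision process each $F_x$ is a supremum of affine functions, and hence convex. For the lower bound we need only deterministic games of perfect information, in which player I chooses an action and player II then chooses the next state:
$$F_x(v)=\max_{a\in A_x}\ \min_{y\in Y_{x,a}}\{r(x,a,y)+cv(y)\}.\tag{2.1}$$
Iterating $F$ gives two standard bounds. For $v\in V$ and any constant $\alpha\ge0$,
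$$\|f-v\|\le(1-c)^{-1}\|Fv-v\|,\qquad Fv\le v+\alpha\ \Rightarrow\ f\le v+(1-c)^{-1}\alpha.\tag{2.2}$$

An approximation scheme is a list $G\subseteq V$ of $M\ge2$ *candidates*. We assume throughout:

(R) *Representability.* $\|g^*-f\|\le\eta$ for some $g^*\in G$, where $\eta\ge0$.

It follows that $\|Fg^*-g^*\|\le2\eta$. Any representation with $b$ bits gives a list with $M\le2^b$. For example, a candidate may consist of a partition from a given family and a rounded value for each subset. For $0<\eta\le1$, the unit ball of a $d$-dimensional subspace of $V$ is covered to within $\eta$ by a list with $M\le(3/\eta)^d$.

An algorithm knows $S$, $G$, $c$ and $\eta$, and learns about $F$ by *sweeps*. A sweep presents the states one at a time, each with all its local data: actions, rewards and transition laws, and thus the whole function $F_x$. The algorithm may choose the order in advance, possibly at random, but the order is the same in every sweep. While a state is presented, the algorithm knows the number of the sweep and may compute without limit.

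Only the *memory* is carried from one state to the next. It consists of bits and of *retained states*, whose local data may be consulted at any time. Its size $s$ is the largest total number of bits and retained states held at once. The output is a function of the final memory. In the games of §6 a retained state can be encoded in $O(\log n)$ bits, so the distinction between bits and states is unimportant there.

One sweep can form an aggregate model, evaluate $\|Fv-v\|$, find a most violated constraint, or make a cycle of incremental updates. Retained states can serve as representative states or as a replay buffer. Our upper bounds concern sweeps and memory, not running time.

## 3. An upper bound for all models

**THEOREM 3.1.** *There is a deterministic algorithm with $O(\log^2M)$ sweeps and memory $O(\sqrt n\log M)$ that returns $g\in G$ with*
$$\|g-f\|\le9(1-c)^{-1}\eta.$$
*The implied constants are absolute.*

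Say that $g$ *fails at* $x$ if $|F_x(g)-g(x)|>2\eta$, and that $g$ is *sound* if it fails nowhere. Thus $g^*$ is sound. Put $\Delta=4(1-c)^{-1}\eta$ and call the pair $(g,g')$ *far* if $\|g-g'\|>\Delta$. Its *witness* is the first state at which $|g-g'|$ is largest. Witnesses do not depend on $F$.

**LEMMA 3.1.** *At least one member of a far pair fails at its witness.*

PROOF. Otherwise, at the witness $x$,
$$\|g-g'\|=|g(x)-g'(x)|\le4\eta+|F_x(g)-F_x(g')|\le4\eta+c\|g-g'\|,$$
so that $\|g-g'\|\le\Delta$. ∎

**LEMMA 3.2.** *Let $A,B\subseteq G$ be nonempty. In one sweep, at most $8\sqrt n$ states can be retained that determine subsets $A'\subseteq A$ and $B'\subseteq B$ such that no sound candidate is lost and $A'\times B'$ contains at most $|A||B|/8$ far pairs.*

PROOF. Let $\delta=1/(4\sqrt n)$. During the sweep let $A_1$ and $B_1$ be the members of $A$ and $B$ that fail at none of the states retained in this sweep. Retain the current state if more than $\delta|A|$ members of $A_1$, or more than $\delta|B|$ members of $B_1$, fail there. At most $2/\delta$ states are retained. At the end, at most $\delta|A|$ members of $A_1$ and at most $\delta|B|$ members of $B_1$ fail at any one state.

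Suppose $g\in A_1$ forms far pairs with more than $\delta|B|$ members of $B_1$, all with the same witness $x$. These members cannot all fail at $x$, so $g$ fails there by Lemma 3.1. Obtain $A'$ by deleting all such $g$ from $A_1$, and obtain $B'$ symmetrically. This step requires no further information about $F$.

Now count the far pairs in $A'\times B'$ with witness $x$. At most $\delta|A|\cdot\delta|B|$ of them have a first member failing at $x$, and the same holds for the second member. Summing over $x$ gives at most $2n\delta^2|A||B|=|A||B|/8$ pairs. ∎

PROOF OF THEOREM 3.1. We maintain a set $U$ containing $g^*$, initially $G$, and proceed in phases of two kinds.

Suppose first that every member of $U$ is far from at least half of $U$. Apply Lemma 3.2 with $A=B=U$ and replace $U$ by $U'=A'\cap B'$. Counting far pairs gives
$$|U'|\,(|U'|-|U|/2)\le|U|^2/8,$$
so $|U'|\le3|U|/4$.

Otherwise let $g$ be the first member of $U$ for which $A=\{g'\in U:\|g'-g\|\le\Delta\}$ contains more than half of $U$. Let $B=\{g'\in U:\|g'-g\|>2\Delta\}$. Every pair in $A\times B$ is far. Hence each application of Lemma 3.2 divides the product of the two cardinalities by at least 8, and after $O(\log M)$ sweeps one of the sets is empty. If the second is empty, then $g^*\notin B$. We return $g$, whose error is at most $2\Delta+\eta\le9(1-c)^{-1}\eta$. If not, then $g^*\notin A$. We replace $U$ by $U\setminus A$ and discard the states retained in this phase.

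There are $O(\log M)$ phases. The set $U$ is never stored. It is recomputed from the number of completed phases and the states retained in phases of the first kind, grouped by sweep. These and the data of the current phase occupy memory $O(\sqrt n\log M)$. ∎

REMARK. Pairwise comparison of candidate return functions is used by Xie and Jiang (2021), and the coordinate of largest difference by Chen, Li and Yannakakis (2024). The deletion rule in Lemma 3.2 is Buss's rule for vertex covers; see Buss and Goldsmith (1993).

## 4. Small discount factors and convex models

The next two results locate the boundary of the lower bound. They combine the halving method of Littlestone (1988) with familiar properties of $F$. In this section we normalize so that $\|f\|\le1$ and $\|g\|\le1$ for all $g\in G$. The first result follows Whitt's proposal, in that each estimate is used to select the next.

**THEOREM 4.1.** *If $c<1/2$, then for each $i\ge1$ a function within $(2c)^i+(1-2c)^{-1}\eta$ of $f$ can be found with at most $i(1+\log_2M)$ sweeps and $O(\log M\log n)$ bits.*

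PROOF. Suppose $\|v-f\|\le R$, starting with $v=0$ and $R=1$. Then $\|Fv-g^*\|\le cR+\eta$. Begin with $U=G$ and let $u$ be a pointwise median of $U$. Use a sweep to look for $x$ with $|F_x(v)-u(x)|>cR+\eta$. If there is one, then $g^*(x)$ lies strictly on the same side of $u(x)$ as $F_x(v)$. Record $x$ and the side, keep only the candidates strictly on that side, and repeat. Each repetition at least halves $U$.

When there is no such $x$, we have $\|u-f\|\le2cR+\eta$. The records describe $u$ without reference to $v$, so $u$ can replace $v$. Do this $i$ times, allotting $\lfloor1+\log_2M\rfloor$ sweeps to each. ∎

**THEOREM 4.2.** *If every $F_x$ is convex and $0<\epsilon<1$, then a function within $\epsilon+2(1-c)^{-2}\eta$ of $f$ can be found with sweeps and memory both $O((1-c)^{-2}\epsilon^{-1}\log M)$.*

PROOF. Put $\beta=(1-c)^{-1}$, $\delta=\epsilon/(4\beta^2)$ and $\alpha=2\eta+4\delta$. Maintain $U\ni g^*$, initially $G$, and let $u$ be the mean of $U$.

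If at some $x$ at least $\delta|U|$ members satisfy $F_x(g)>g(x)+2\eta$, delete them. Otherwise, since $\|Fg-g\|\le4$ for all $g\in G$, Jensen's inequality gives $Fu\le u+\alpha$. By (2.2), $f\le u+\beta\alpha$, and hence $f\le Fu+c\beta\alpha$.

If now $u(x)>F_x(u)+\beta\alpha$ for some $x$, then
$$-1\le g^*(x)\le F_x(u)+c\beta\alpha+\eta<u(x)-2\delta.$$
Delete the members with $g(x)>u(x)-2\delta$. They form a fraction at least $\delta$ of $U$, because the mean is $u(x)$ and no value exceeds $u(x)-2\delta$ by more than 2.

If neither deletion applies, then $\|Fu-u\|\le\beta\alpha$, so $\|u-f\|\le\beta^2\alpha$, as required. Each deletion takes one sweep and is recorded by one state and one bit. There are at most $\delta^{-1}\ln M$ deletions. ∎

## 5. The information gathered by sweeps

Lower bounds on memory are often proved by dividing the data between two parties and bounding their communication. That cannot work here. Suppose $\eta=0$, divide the states between two parties, and join two candidates by an edge if their witness belongs to the first party. By Lemma 3.1, the candidates that fail at none of the first party's states form an independent set. Those that fail at none of the second party's states form a clique. The protocol of Yannakakis (1991) finds the common member with $O(\log^2M)$ bits. We therefore use the memory restriction at many division points together.

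Let $t$ be a random variable with finite range, and let $\psi_x=\psi_x(t)\in[-1,1]$ for $x\in S$. Write $\psi_J=\prod_{x\in J}\psi_x$. Call the system $(K,L)$-*orthogonal* if
$$E\psi_J\psi_{J'}=0\quad(J\ne J'),\qquad E\psi_J^2\le L^{-|J|}\tag{5.1}$$
whenever $|J|,|J'|\le K$. Given $t$, let the signs $z_x\in\{-1,1\}$ be independent with means $\psi_x(t)$.

**THEOREM 5.1.** *For each $\epsilon\in(0,1)$ there is an integer $K$ with the following property. Suppose the system is $(K,L)$-orthogonal and $n\le L^3$. Let a deterministic algorithm make $p$ sweeps over the signs $z_x$, in any fixed order, with $s$ bits of memory, where $2ps\le L^{1-\epsilon}$. Then the joint law of $t$ and the final memory is within $O(L^{-\epsilon/12})$, in total variation, of a product law with the same marginal for $t$. The implied constant depends only on $\epsilon$.*

For the rest of this section, $E$ refers to the *reference law*, under which $z$ is uniform on $\{-1,1\}^S$ and independent of $t$. Write $z_J=\prod_{x\in J}z_x$. We use Bonami's inequality: a polynomial $u(z)$ of degree at most $j$ satisfies $\|u\|_q\le(q-1)^{j/2}\|u\|_2$ for $q\ge2$; see O'Donnell (2014, Chapter 9). It has the following standard consequence.

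**LEMMA 5.1.** *If $\Gamma$ is a function of $z$ with at most $2^b$ values, $b\ge1$, and $\gamma_J=E[z_J\mid\Gamma]$, then $E\sum_{|J|=j}\gamma_J^2\le4b^j$.*

PROOF. Fix a value of $\Gamma$, of probability $\mu$. With the corresponding coefficients, put $u=\sum_{|J|=j}\gamma_Jz_J$ and $\sigma=\sum_{|J|=j}\gamma_J^2$. The conditional mean of $u$ given this value is $\sigma$. With $q=b+1$, the inequalities of Hölder and Bonami give
$$\sigma\le\mu^{-1/q}\|u\|_q\le\mu^{-1/q}b^{j/2}\sigma^{1/2}.$$
Thus $\sigma\le b^j\mu^{-2/q}$. Now average over the values of $\Gamma$, using $E\mu^{-2/q}\le(E\mu^{-1})^{2/q}\le2^{2b/q}\le4$. ∎

PROOF OF THEOREM 5.1. Put
$$r=\lceil9/\epsilon\rceil,\quad D=2\cdot5^r,\quad K=2D,\quad k=\lceil L^{\epsilon/3}\rceil,\quad\theta=L^{-\epsilon/2},\quad\ell=2ps.$$
We may assume $L$ is large. Then $k\ell/L\le\theta\le1/2$ and $n\le k^r$.

*Conditional independence.* An *interval* is a set of states that are consecutive in the order of the sweep. For an interval $I$, let $\Pi_I$ list the contents of the memory on entering and on leaving $I$ in each sweep. It has at most $2^\ell$ values.

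Divide $S$ into intervals and prescribe jointly attainable values for all their lists. By induction on time, $z$ produces these values if and only if, for each interval $I$, the signs in $I$ carry each prescribed entering content to the prescribed leaving content. This condition involves only the signs in $I$ and the value of $\Pi_I$.

Now let an interval $I$ be divided into consecutive intervals $I_1,\dots,I_h$, with $h\le k$, and put $\Gamma=(\Pi_{I_1},\dots,\Pi_{I_h})$. Apply the preceding observation and average over the lists of the intervals before and after $I$. It follows that, given $\Gamma$, the restrictions of $z$ to the $I_i$ are independent, and the restriction to $I_i$ has the same law as it has given $\Pi_{I_i}$ alone.

Let $\gamma_J=E[z_J\mid\Gamma]$. Since $t$ is independent of $\Gamma$, (5.1) and Lemma 5.1 show that, for any fixed family $\mathcal J$ of sets with sizes between $j_0$ and $K$,
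$$E\Big(\sum_{J\in\mathcal J}\gamma_J\psi_J\Big)^2\le\sum_{j\ge j_0}4(k\ell/L)^j\le8\theta^{j_0}.\tag{5.2}$$

*The induction.* For each interval $I$ define
$$R_I=E\Big[\prod_{x\in I}(1+z_x\psi_x)\ \Big|\ \Pi_I,t\Big]=\sum_{J\subseteq I}E[z_J\mid\Pi_I]\,\psi_J,$$
and let $Q_I$ be the part of this sum with $|J|\le D$. Then $R_I\ge0$ and $ER_I=EQ_I=1$. We claim that
$$E|R_I-Q_I|\le e_j:=(10k)^{5/4}\,\theta^{D/(2\cdot5^j)}\qquad\text{if }|I|\le k^j.\tag{5.3}$$
Note that $e_j\ge\theta^{D/2}$ and $e_{j+1}=10k\,e_j^{1/5}$.

For $j=0$ we have $R_I=Q_I$. Suppose (5.3) holds for $j$, and let $|I|\le k^{j+1}$. Divide $I$ as above with $|I_i|\le k^j$, and abbreviate $R_i=R_{I_i}$ and $Q_i=Q_{I_i}$. For $0\le i\le h$ put
$$P_i=\sum_{J\subseteq I_1\cup\dots\cup I_i,\ |J|\le D}\gamma_J\psi_J,\qquad W_i=R_{i+1}\cdots R_h,$$
so that $P_0=W_h=1$. By conditional independence, $W_i$ is the conditional expectation, given $(\Gamma,t)$, of the product of the factors $1+z_x\psi_x$ over $I_{i+1}\cup\dots\cup I_h$. Hence $W_i\ge0$ and $EW_i=1$. Since $\Pi_I$ is a function of $\Gamma$,
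$$R_I=E[W_0\mid\Pi_I,t],\qquad Q_I=E[P_h\mid\Pi_I,t].\tag{5.4}$$

Conditional independence also shows that $Y_i=P_{i-1}Q_i-P_i$ is a sum of terms $\gamma_J\psi_J$ over distinct sets with $D<|J|\le2D$. By (5.2),
$$\|P_i\|_2\le3,\qquad\|Y_i\|_2\le3\theta^{D/2}\le3e_j.$$
Telescoping gives
$$W_0-P_h=\sum_{i=1}^h(P_{i-1}R_i-P_i)W_i=\sum_{i=1}^h\big[P_{i-1}(R_i-Q_i)+Y_i\big]W_i.$$

We have no useful bound on the higher moments of $W_i$, so we take cube roots. Subadditivity of the cube root and Hölder's inequality yield
$$E|W_0-P_h|^{1/3}\le\sum_{i=1}^h\Big[\big(E|P_{i-1}|\;E|R_i-Q_i|\;EW_i\big)^{1/3}+\big(E|Y_i|\;EW_i\big)^{1/3}\Big]\le2k(3e_j)^{1/3}.$$
Let $N=(P_h-W_0)^+$. Because $W_0\ge0$, we have $N\le|P_h|$, so $EN^2\le9$. By Hölder's inequality again,
$$EN\le(EN^{1/3})^{3/5}(EN^2)^{2/5}\le3(2k)^{3/5}e_j^{1/5}\le5k\,e_j^{1/5}.$$
The functions $R_I$ and $Q_I$ have the same mean. Therefore (5.4) and Jensen's inequality give
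$$E|R_I-Q_I|=2E(Q_I-R_I)^+\le2EN\le e_{j+1},$$
which proves (5.3).

*Conclusion.* Take $I=S$ and $j=r$, and apply (5.2) with $h=1$ and $j_0=1$. Then
$$E|R_S-1|\le(10k)^{5/4}\theta+\sqrt{8\theta}=O(L^{-\epsilon/12}).$$
The true law of $(z,t)$ has density $\prod_x(1+z_x\psi_x)$ with respect to the reference law. Hence $R_S$ is the corresponding density for $(\Pi_S,t)$. Under the reference law $\Pi_S$ and $t$ are independent, and $\Pi_S$ includes the final memory. ∎

REMARK. The telescoping by degree resembles that of Forbes and Kelley (2018). For other lower bounds with several passes, see Braverman et al. (2024) and Garg et al. (2026), who use information measures, and Fei, Minzer and Wang (2025), who use hypercontractivity.

## 6. A lower bound for stochastic games

**THEOREM 6.1.** *Let $1/2\le c<1$ and $\epsilon>0$. There is a constant $C$ such that, for all large $n$, there are a list $G$ of at most $n^C$ functions, a state $x_0$, and a probability distribution on $n$-state games of the form (2.1) with the following properties.*

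(a) *Each game has at most $n^C$ actions per state and rewards in $[-2,2]$. Its value function satisfies $f\in G$ and $f(x_0)\in\{0,1\}$.*

(b) *Every randomized algorithm with $p$ sweeps and memory $s$, where $ps\le n^{1/2-\epsilon}$, determines $f(x_0)$ with probability at most $1/2+o(1)$.*

(c) *The list can be chosen to consist of functions with values in $\{-1,0,1\}$. If $c>1/2$, it can instead be chosen in the unit ball of a linear subspace of $V$ of dimension at most $C\log n$.*

Each state will carry one hidden sign. The sign must agree with that of $f$ wherever $|f|$ is close to 1, and these constraints will make $f$ the fixed point. By themselves they would create a correlation that one sweep could detect. We therefore bias the signs at some other states so as to cancel all correlations of low order.

It suffices to prove (b) with the exponent $1/2-2\epsilon$ for $\epsilon<1/10$. Take $K$ from Theorem 5.1. Let $S=X\cup\{x_0\}$ with $|X|=n-1$, and put
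$$w=\lfloor(2+\epsilon)^{-1}\log_2(n-1)\rfloor,\qquad L=2^{(1-\epsilon)w}.$$
For large $n$ we have $n\le L^3$. Let $H$ be the binary entropy function. For $\delta\le1/2$, a set of size $w$ has at most $2^{H(\delta)w}$ subsets of size at most $\delta w$. Fix $\delta\in(0,\epsilon/8)$ so small that
$$H(2\delta)\le\epsilon/8,\qquad(1/4-\delta)\,2^{2+\epsilon}>1.\tag{6.1}$$
Products of sign vectors are taken coordinatewise.

**LEMMA 6.1.** *For large $w$ there is a function $\chi:\{-1,1\}^w\to\{-1,0,1\}$ such that*

(i) *$\chi(u)=1$ if $\sum_iu_i\ge(1-2\delta)w$, and $\chi(u)=-1$ if $\sum_iu_i\le-(1-2\delta)w$;*

(ii) *if at most $\delta w$ coordinates of $u$ are fixed arbitrarily and the rest are uniform, then $E\chi(u)=0$ and $E\chi(u)^2\le1/L$.*

PROOF. Let $h=\lceil\epsilon w/2\rceil$. Let $v_0=(-1,\dots,-1)$ and let $v_1,\dots,v_h$ be independent uniform sign vectors. For $A\subseteq\{0,\dots,h\}$ put $v_A=\prod_{i\in A}v_i$. Two properties hold with probability tending to 1.

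First, for each nonempty $A$, the vector $v_A$ has more than $2\delta w$ negative coordinates. This is clear for $A=\{0\}$, and every other such $v_A$ is uniform. The probability of an exception is at most $2^{h+1}2^{(\epsilon/8-1)w}$.

Second, for each set $Z$ of at most $\delta w$ coordinates, there is an $A\subseteq\{1,\dots,h\}$ of odd size with $v_A=1$ on $Z$. Over the field with two elements, this asks for a solution of $|Z|$ random homogeneous equations in $h$ unknowns whose coordinates sum to 1. There is one unless the vector of ones is in the span of the $|Z|$ random rows, which has probability at most $2^{|Z|-h}$. The sum over $Z$ is at most $2^{\epsilon w/4-h}$.

Fix vectors with both properties. By the first, the Hamming balls of radius $\delta w$ about the $v_A$ are disjoint. Let $\chi=(-1)^{|A|}$ on the ball about $v_A$, and let $\chi=0$ elsewhere. The cases $A=\emptyset$ and $A=\{0\}$ give (i).

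For (ii), let $Z$ be the set of fixed coordinates. Multiplication by the $v_A$ in the second property preserves these coordinates and changes the sign of $\chi$. Hence the mean is 0. The probability that $\chi\ne0$ is at most $2^{\delta w}\,2^{h+1}\,2^{(\epsilon/8-1)w}$, which is at most $1/L$ for large $w$. ∎

**LEMMA 6.2.** *There is an integer $\lambda$, depending only on $\epsilon$, such that for large $n$ and $m=\lambda w$ there are a set $T\subseteq\{-1,1\}^m$ and vectors $\phi_x\in\{-1,0,1\}^m$, $x\in X$, with supports $B_x$ of size $w$, satisfying:*

(i) *if $t$ is uniform on $T$, any $2Kw$ of its coordinates are independent uniform signs;*

(ii) *$|B_x\cap B_y|\le\delta w/(2K)$ for $x\ne y$;*

(iii) *for any distinct $t,t'\in T$ there is an $x$ with $\langle t,\phi_x\rangle=w$ and $\langle t',\phi_x\rangle=-w$.*

PROOF. Choose $\lambda\ge\max\{4K,1/\delta\}$ with $H(2K/\lambda)<\delta^2$ and $\lambda^{\delta/(2K)}\ge2^8$. Let $T$ be the group generated by $h=\lceil\delta^2m\rceil$ independent uniform sign vectors.

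Property (i) holds unless the product of the coordinates in some nonempty set of size at most $2Kw$ equals 1 on every generator. This has probability at most $2^{H(2K/\lambda)m-h}\to0$. By Hoeffding's inequality, the probability that some nonempty product of generators has fewer than $(1/2-\delta)m$ negative coordinates is at most $2^he^{-2\delta^2m}\to0$. We can therefore fix $T$ so that (i) holds and distinct members differ in at least $(1/2-\delta)m$ coordinates.

Choose the $\phi_x$ independently and uniformly among vectors with support of size $w$. For $x\ne y$,
$$\Pr(|B_x\cap B_y|\ge i)\le\binom wi(w/m)^i\le2^w\lambda^{-i}.$$
Thus (ii) fails with probability at most $n^22^{-7w}\to0$.

Given $t\ne t'$, the set $B_x$ lies among the coordinates where they differ with probability at least $(1/2-\delta-1/\lambda)^w\ge(1/2-2\delta)^w$. Given $B_x$, the signs of $\phi_x$ agree with $t$ with probability $2^{-w}$. Hence (iii) fails with probability at most
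$$4^m\exp\{-(n-1)(1/4-\delta)^w\},$$
which tends to 0 by (6.1). ∎

For $t\in T$ define
$$\psi_x(t)=\chi\big((t_i\phi_{x,i})_{i\in B_x}\big)\quad(x\in X),\qquad\psi_{x_0}(t)=0.$$

**LEMMA 6.3.** *If $t$ is uniform on $T$, this system is $(K,L)$-orthogonal.*

PROOF. Products involving $x_0$ vanish, so let $J,J'\subseteq X$ have sizes at most $K$. The coordinates of $t$ involved in $\psi_J\psi_{J'}$ are independent uniform signs, by Lemma 6.2(i). For $x\in J\cup J'$, the set $B_x$ shares at most $\delta w$ coordinates with the other supports. Given the coordinates in those supports, $\psi_x$ has mean 0 and second moment at most $1/L$, by Lemma 6.1(ii). If $J\ne J'$, apply the first fact to an $x$ in exactly one of the two sets. If $J=J'$, apply the second fact to each member in turn. ∎

**LEMMA 6.4.** *There are functions $g_t\in V$, $t\in T$, of either kind described in Theorem 6.1(c), with $g_t(x_0)=(1+t_1)/2$, such that*
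$$g_t(x)-g_{t'}(x)\le c\max_{y\in S}\{g_t(y)-g_{t'}(y)\}\qquad\text{whenever }\psi_x(t)\psi_x(t')\ne-1.\tag{6.2}$$

PROOF. We need only consider $t\ne t'$. For the first kind, put $g_t(x)=\psi_x(t)$ on $X$. The maximum in (6.2) is 2, by Lemmas 6.2(iii) and 6.1(i). The left side is at most $1\le2c$.

For the second kind let $\kappa=(2c-1)/5>0$, and choose an odd $\rho$ with $(1-2\delta)^\rho\le\kappa$. On $X$ put
$$g^0_t(x)=(\langle t,\phi_x\rangle/w)^\rho.$$
By Lemma 6.2(iii), $\max_X(g^0_t-g^0_{t'})=2$. If $\psi_x(t)\psi_x(t')\ne-1$, then Lemma 6.1(i) shows that $g^0_t(x)\le\kappa$ or $g^0_{t'}(x)\ge-\kappa$. In either case $g^0_t(x)-g^0_{t'}(x)\le1+\kappa$. Consequently (6.2) holds for any functions $g_t$ that are within $\kappa$ of $g^0_t$ on $X$ and have the prescribed values at $x_0$. Indeed, its left side is at most $1+3\kappa$, and its right side is at least $c(2-2\kappa)\ge1+3\kappa$.

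Now $g^0_t(x)$ is $\lambda^{\rho/2}$ times the inner product of the unit vectors $(t/\sqrt m)^{\otimes\rho}$ and $(\phi_x/\sqrt w)^{\otimes\rho}$. By the lemma of Johnson and Lindenstrauss (1984), any $N$ unit vectors can be mapped into dimension $O(\xi^{-2}\log N)$ with every inner product changed by at most $\xi$. Here $N\le2^m+n=n^{O(1)}$. Taking $\xi=\kappa\lambda^{-\rho/2}/2$ gives functions within $\kappa/2$ of the $g^0_t$ that are linear in $O(\log n)$ features of $x$. Divide them by $1+\kappa/2$. They are then bounded by 1 and within $\kappa$ of the $g^0_t$. One more feature, the indicator of $x_0$, supplies the value there. ∎

PROOF OF THEOREM 6.1. Let $G=\{g_t:t\in T\}$, which has at most $2^m=n^{O(1)}$ members. Draw $t^*$ uniformly from $T$, and then draw independent signs $z_x$ with means $\psi_x(t^*)$. Define the game by
$$A_x=\{t\in T:\psi_x(t)\ne-z_x\},\qquad F_x(v)=\max_{t\in A_x}\ \min_{y\in S}\{g_t(x)-cg_t(y)+cv(y)\}.\tag{6.3}$$
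Thus player I names a candidate allowed by the local sign, and the rewards are those that would make this candidate correct.

With probability one, $t^*\in A_x$ for all $x$. Take $v=g_{t^*}$ in (6.3). The action $t^*$ yields $g_{t^*}(x)$ against every $y$. For any other $t\in A_x$, both $\psi_x(t)$ and $\psi_x(t^*)$ belong to $\{0,z_x\}$. By (6.2), this action yields
$$g_t(x)-c\max_y\{g_t(y)-g_{t^*}(y)\}\le g_{t^*}(x).$$
Hence $Fg_{t^*}=g_{t^*}$, that is, $f=g_{t^*}$. This proves (a) and (c).

For (b), fix the random choices of the algorithm, including the order of the sweep. The local data of $x$ are determined by $x$ and $z_x$. We thus have a deterministic algorithm that sweeps over the signs with $s'=O(s\log n)$ bits. If $ps\le n^{1/2-2\epsilon}$, then for large $n$
$$2ps'=O(w\,2^{(1-3\epsilon)w})\le L^{1-\epsilon}.$$
By Lemma 6.3 and Theorem 5.1, the output is independent of $t^*$ up to $o(1)$ in total variation, uniformly over algorithms. By Lemma 6.2(i), $f(x_0)=(1+t_1^*)/2$ is uniform on $\{0,1\}$. The output therefore equals $f(x_0)$ with probability at most $1/2+o(1)$. ∎

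REMARKS. (1) For lists of polynomial size and $\eta=0$, Theorem 3.1 finds $f$ with $ps=O(\sqrt n\log^3n)$. Thus the exponent $1/2$ is sharp for every $c\in[1/2,1)$. By Theorem 4.1, the restriction $c\ge1/2$ is also sharp.

(2) In the three-valued case, partition $S$ into the level sets of $f$ and select any one state from each. The resulting aggregate model has at most three states, and the extension of its return function is exactly $f$. One sweep confirms this through (2.2). The whole cost lies in finding the partition.

(3) The supports in Lemma 6.2 form a design in the sense of Nisan and Wigderson (1994). Lemma 6.1 is a discrete analogue of the moment matching of Diakonikolas, Kane and Stewart (2017). Formula (6.3) is a monotone form of McShane's extension of a Lipschitz function.

## 7. Extensions

(1) *Lookahead.* Fix $j\ge1$, and suppose a sweep presents with $x$ the local data of every state reachable from $x$ in fewer than $j$ transitions. The algorithm can then evaluate $(F^jv)(x)$. If $c^j<1/2$, Theorem 4.1 applies to $F^j$, so polylogarithmic sweeps and memory suffice for fixed accuracy.

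If $c^j\ge1/2$, the bound $n^{1/2-\epsilon}$ persists for a suitable order of the states. Start from Theorem 6.1 with discount factor $c^j$. Before each state $y$ insert a path of $j-1$ states with forced moves and zero rewards, and redirect every move into $y$ to the start of this path. The value $i$ steps before $y$ is $c^if(y)$, so the size of the list and its linear dimension are unchanged. From $y$ or its path, lookahead reveals only the sign $z_y$. If each path is listed next to its endpoint, a sweep with lookahead can be simulated by an ordinary sweep of the original game. In the worst case over orders, therefore, lookahead removes the obstruction exactly when its depth exceeds the half-life $\ln2/\ln(1/c)$.

(2) *Two moves per state.* A polynomial lower bound does not require large action sets. Take the games with $c=1/2$. For each state and each of its two possible signs, replace the choices of $t$ and $y$ in (6.3) by a complete binary tree, repeating alternatives as needed. Let the sign $z_x$ determine only which tree is entered from $x$. One stage now takes a fixed number $j=O(\log n)$ of moves. Use the discount factor $2^{-1/j}$ per move, and pay the reward on the last move, multiplied by $2^{(j-1)/j}$.

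The values of the original states are unchanged. The new states have no hidden data, and their values are determined by $t^*$. The new game has $N=n^{O(1)}$ states, so $ps\ge N^{\Omega(1)}$ is necessary. For a Markov decision process with the same discount factor, list size and accuracy, Theorem 4.2 gives $ps=(\log N)^{O(1)}$.

(3) *Robust models.* Player II in (6.3) can be regarded as choosing an arbitrary transition law for each state and action. Theorem 6.1 therefore also holds for rectangular robust Markov decision processes with rewards depending on the next state.

(4) *Other orders.* The proof of Theorem 5.1 uses the fact that all sweeps have the same order. We have not determined whether the lower bound holds when the order is chosen afresh for each sweep.

## References

[1] Bertsekas, D. P. and Castañon, D. A. (1989). Adaptive Aggregation Methods for Infinite Horizon Dynamic Programming. *IEEE Trans. Automatic Control* **34** 589–598.

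[2] Braverman, M., Garg, S., Li, Q., Wang, S., Woodruff, D. P. and Zhang, J. (2024). A New Information Complexity Measure for Multi-pass Streaming with Applications. *Proc. 56th ACM Symposium on Theory of Computing.*

[3] Buss, J. F. and Goldsmith, J. (1993). Nondeterminism within P. *SIAM J. Comput.* **22** 560–572.

[4] Chen, G., Gaebler, J. D., Peng, M., Sun, C. and Ye, Y. (2021). An Adaptive State Aggregation Algorithm for Markov Decision Processes. arXiv:2107.11053.

[5] Chen, X., Li, Y. and Yannakakis, M. (2024). Computing a Fixed Point of Contraction Maps in Polynomial Queries. *Proc. 56th ACM Symposium on Theory of Computing.*

[6] de Farias, D. P. and Van Roy, B. (2003). The Linear Programming Approach to Approximate Dynamic Programming. *Operations Res.* **51** 850–865.

[7] Denardo, E. V. (1967). Contraction Mappings in the Theory Underlying Dynamic Programming. *SIAM Rev.* **9** 165–177.

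[8] Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical Query Lower Bounds for Robust Estimation of High-Dimensional Gaussians and Gaussian Mixtures. *Proc. 58th IEEE Symposium on Foundations of Computer Science.*

[9] Fei, Y., Minzer, D. and Wang, S. (2025). Multi-Pass Streaming Lower Bounds for Approximating Max-Cut. arXiv:2503.23404.

[10] Forbes, M. A. and Kelley, Z. (2018). Pseudorandom Generators for Read-Once Branching Programs, in Any Order. *Proc. 59th IEEE Symposium on Foundations of Computer Science.*

[11] Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026). A Unified Approach to Memory-Sample Tradeoffs for Detecting Planted Structures. arXiv:2603.00770.

[12] Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz Mappings into a Hilbert Space. *Contemp. Math.* **26** 189–206.

[13] Kane, D., Liu, S., Lovett, S., Mahajan, G., Szepesvári, C. and Weisz, G. (2023). Exponential Hardness of Reinforcement Learning with Linear Function Approximation. arXiv:2302.12940.

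[14] Littlestone, N. (1988). Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm. *Machine Learning* **2** 285–318.

[15] Nisan, N. and Wigderson, A. (1994). Hardness vs Randomness. *J. Comput. System Sci.* **49** 149–167.

[16] O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.

[17] Pérolat, J., Scherrer, B., Piot, B. and Pietquin, O. (2015). Approximate Dynamic Programming for Two-Player Zero-Sum Markov Games. *Proc. 32nd International Conference on Machine Learning.*

[18] Schweitzer, P. J. and Seidmann, A. (1985). Generalized Polynomial Approximations in Markovian Decision Processes. *J. Math. Anal. Appl.* **110** 568–582.

[19] Tamar, A., Mannor, S. and Xu, H. (2014). Scaling Up Robust MDPs Using Function Approximation. *Proc. 31st International Conference on Machine Learning.*

[20] Tsitsiklis, J. N. and Van Roy, B. (1996). Feature-Based Methods for Large Scale Dynamic Programming. *Machine Learning* **22** 59–94.

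[21] Weisz, G., Amortila, P. and Szepesvári, C. (2021). Exponential Lower Bounds for Planning in MDPs with Linearly-Realizable Optimal Action-Value Functions. *Proc. Algorithmic Learning Theory.* arXiv:2010.01374.

[22] Whitt, W. (1978). Approximations of Dynamic Programs, I. *Math. Operations Res.* **3** 231–243.

[23] Xie, T. and Jiang, N. (2021). Batch Value-Function Approximation with Only Realizability. *Proc. 38th International Conference on Machine Learning.*

[24] Yannakakis, M. (1991). Expressing Combinatorial Optimization Problems by Linear Programs. *J. Comput. System Sci.* **43** 441–466.
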